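# When Occam's razor does not cut

Claude

*Autonomous unpublished manuscript*

Bayesian model selection penalizes a model for its dimensionality, boundary, volume, and shape. Can these penalties cancel, so that an observer who applies Occam's razor always agrees with one who just picks the best fit? Here we study this question for Gaussian models with known isotropic noise, whose means range over two disjoint, compact, smooth shapes with Jeffreys priors. When the data have at most three dimensions, the observers agree at every sample size if and only if the shapes are alternating images in a kaleidoscope. Connected shapes must be mirror images. This dimension bound is sharp: in four dimensions, one sphere is exactly matched against two smaller spheres with half its total area, because volume and robustness cancel without remainder. There are also exactly matched connected models that are not congruent (in four dimensions) or not even homeomorphic (in six).

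## Introduction

A preference for simple explanations is measured against an observer who has none. Piasini et al. (2023) made this comparison concrete by showing people a cloud of dots and two shapes, and asking which shape had produced the dots. A maximum-likelihood observer reports the shape nearest to the centroid of the dots. A Bayesian observer averages the likelihood over each shape, and sometimes reports the farther one. The Fisher Information Approximation (FIA) attributes the difference to four penalties: dimensionality, boundary, volume, and robustness (Balasubramanian, 1997; Piasini et al., 2023).

Those experiments isolated each penalty in turn. The opposite design problem is to set the penalties against one another until nothing is left. For instance, one might give the larger shape a more favorable curvature. A successful design would be a perfect control stimulus, and would say what it means for two different models to be equally complex. The FIA cannot certify such a design, because it omits terms that matter at finite sample size.

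Our goal was to determine when exact cancellation is possible. The problem is related to the stationary zeros of heat and wave equations. These have been classified in the plane (Agranovsky & Quinto, 1996). In three dimensions they include curved cones, and the symmetry theorems closest to ours assume that the zero set is a smoothly immersed ruled surface or has a flat piece (Agranovsky, 2017; Berti et al., 2026). We show that disjoint smooth models with Jeffreys priors force symmetry in three dimensions, with no assumption on the zero set, and that they no longer do so in four.

## Results

### Exact cancellation formalized as balance

Let $M_1,M_2\subset\mathbb R^n$ be disjoint, nonempty compact sets, and let $\mu_i$ be a prior with support $M_i$. Under model $i$, a location $Y_i$ is drawn from $\mu_i$, and $N$ observations are drawn from $\mathcal N(Y_i,\sigma^2I)$. The two models are equally probable a priori.

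We call the models **regular** if each $M_i$ is a $C^\infty$ submanifold and $\mu_i$ is its Jeffreys prior. This prior is the Euclidean volume measure on $M_i$ divided by the total volume $V_i$. A regular model may have a boundary and several components, all of one dimension. The two models may have different dimensions.

The evidence depends on the data through their centroid $x$ and the precision $\tau=N/\sigma^2$. Up to a common factor, it equals

$$Z_i(x,\tau)=\int e^{-\tau|x-y|^2/2}\,d\mu_i(y).$$

The Bayesian observer chooses the larger $Z_i$. The maximum-likelihood observer chooses the smaller distance $d_i(x)=\operatorname{dist}(x,M_i)$. We write

$$\Omega_1=\{d_1<d_2\},\qquad \Omega_2=\{d_2<d_1\},\qquad S=\{d_1=d_2\},$$

and call $S$ the tie set.

The razor **cuts** at precision $\tau$ if, for some $x$, the Bayesian observer strictly prefers the strictly farther model. The observers then disagree on an open set of centroids, and hence with positive probability. Otherwise the razor is **idle** at $\tau$. We call the models **balanced** if $|x-Y_1|$ and $|x-Y_2|$ have the same distribution for every $x\in S$.

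**Proposition 1.** *Let the priors be arbitrary. If the models are balanced, then $\operatorname{sign}(Z_1-Z_2)=\operatorname{sign}(d_2-d_1)$ for all $x$ and $\tau$. If they are not, the idle precisions have no accumulation point in $[0,\infty)$, and their reciprocals have a finite sum.*

The proof is in Methods section A.1. At a fixed noise level, agreement at every sample size is therefore equivalent to balance. At a fixed sample size, an unbalanced pair separates the observers at all noise levels outside a discrete set. That set can be nonempty, as it is for a disc inside a circle (section A.5.4).

### Balanced models are separated by a harmonic cone

Balance restricts the tie set in every dimension (sections A.2 and A.3).

**Proposition 2.** *Let the models be balanced, with arbitrary priors. After a translation, there is a homogeneous harmonic polynomial $Q$ with $\Omega_1=\{Q>0\}$ and $\Omega_2=\{Q<0\}$. Its degree is the lowest order at which the moments of the priors differ. If the priors have different means, the models are mirror images.*

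The last statement settles the problem for shapes that a hyperplane strictly separates, including convex shapes. The remaining cases involve shapes that surround or interlock with each other.

### In up to three dimensions, cancellation requires mirror symmetry

Let $G$ be a nontrivial finite group generated by reflections in hyperplanes. Its mirrors divide space into open chambers. We call a pair of models **kaleidoscopic** if, for some such $G$ and some set $A$ inside one chamber,

$$M_1=\bigcup_{\det g=1}gA,\qquad M_2=\bigcup_{\det g=-1}gA,$$

and every reflection in $G$ exchanges the priors. The last condition is automatic for regular models. With one mirror, this is a shape and its reflection.

**Theorem 3.** *Regular models in $\mathbb R^n$, $n\le3$, are balanced if and only if they are kaleidoscopic. If they are balanced and connected, they are mirror images. For $n\le2$, the same holds for arbitrary priors on disjoint compact sets.*

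The proof is in sections A.3 and A.4. It follows that, in these dimensions, no choice of curvature or boundary can compensate at every sample size for a difference in volume or dimensionality. Even congruence is insufficient: a semicircular arch and a copy translated upward are not balanced.

### In four dimensions, penalties can cancel between unequal models

**Theorem 4.** *The following pairs of regular models are balanced, and remain so when embedded in any higher dimension.*

*(a) In $\mathbb R^3\times\mathbb R$, one sphere against two smaller spheres:*

$$M_1=\{(\xi,0):|\xi|=1\},\qquad M_2=\{(\xi,\pm\sqrt3/2):|\xi|=1/2\}.$$

*(b) In $\mathbb R^4$, two connected, noncongruent annuli, constructed in section A.5.2.*

*(c) In the space $\mathbb R^6$ of $3\times2$ matrices with the Frobenius norm, the rank-one matrices of norm one against the matrices $Y$ with $Y^\top Y=I/2$. These are connected manifolds without boundary, and they are not homeomorphic.*

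The cancellation in (a) is visible in the FIA. The models have the same dimensionality and no boundary. Their areas are $4\pi$ and $2\pi$, so the volume term favors $M_2$ by $\log2$. At a centroid $(\xi,t)$ with $\xi\ne0$, a sphere of radius $R$ has robustness penalty $\log(|\xi|/R)$, which favors $M_1$ by $\log2$. The theorem says that the terms omitted by the FIA also cancel on the tie set, even for a single observation.

## Discussion

The main contribution of this work is a sharp threshold. For regular models, exact cancellation forces congruence in up to three dimensions, and in no higher dimension. The three-dimensional proof uses the trade-off described by the FIA. A difference in volume must be offset by a fixed ratio of observed Fisher informations, and this ratio makes the tie set bend in one direction everywhere. The nearest and farthest points of a model then impose incompatible conditions on that bending.

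Several ingredients come from earlier work. Given Proposition 1, the planar case of Theorem 3 also follows from Agranovsky and Quinto (1996), and only its statistical reading is new. We borrow from that paper the polynomials of section A.2 and the idea that singularities cancel at mirror points. Conical stationary sets were obtained for finitely supported data by Agranovsky and Quinto (2001), and for ruled surfaces by Agranovsky (2017). The link between stationary zeros and equal distances appears in Ambartsoumian and Kuchment (2005) and, for bounded domains, in Berti et al. (2026). Jin and Zhou (2026) use the equivalence between heat traces and distance distributions to identify finitely many sources. Stationarity alone cannot give Theorem 3, because every harmonic cone is stationary for some compactly supported data (see Agranovsky, 2017, section 4).

A second contribution concerns experimental design. On a screen, kaleidoscopic pairs are the only disjoint stimuli for which the generative and maximum-likelihood instructions of Piasini et al. have the same optimal answers at every sample size. Every other pair has centroids at which the ideal choice reverses as dots are added. This holds because the razor cuts at some $N$, whereas $-2\tau^{-1}\log Z_i\to d_i^2$ as $\tau\to\infty$.

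Balance also separates integration from sensory noise. On a balanced pair, any observer who scores each model by the same function of its distance distribution is indifferent on $S$. This includes the partial integrators of Piasini et al. in the absence of noise. On a kaleidoscopic pair, isotropic sensory noise preserves this indifference by symmetry. In Theorem 4a it does not: at $x=0$, a noisy maximum-likelihood observer chooses the large sphere with probability about $0.61$ (section A.5.1). Thus a regular pair can respond to sensory noise but never to integration on its tie set, provided the data have at least four dimensions.

These results concern whether the observers disagree, and give no lower bound on how often. We have not treated corners or general priors in three dimensions. In higher dimensions, we do not know whether balanced regular models can differ in dimensionality, or whether connected ones can differ in volume.

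## References

Agranovsky, M. L. (2017). Ruled nodal surfaces of Laplace eigenfunctions and injectivity sets for the spherical mean Radon transform in $\mathbb R^3$. *Journal of Spectral Theory*, *7*, 1039–1099.

Agranovsky, M. L., & Quinto, E. T. (1996). Injectivity sets for the Radon transform over circles and complete systems of radial functions. *Journal of Functional Analysis*, *139*, 383–414.

Agranovsky, M. L., & Quinto, E. T. (2001). Geometry of stationary sets for the wave equation in $\mathbb R^n$: The case of finitely supported initial data. *Duke Mathematical Journal*, *107*, 57–84.

Ambartsoumian, G., & Kuchment, P. (2005). On the injectivity of the circular Radon transform. *Inverse Problems*, *21*, 473–485.

Balasubramanian, V. (1997). Statistical inference, Occam's razor, and statistical mechanics on the space of probability distributions. *Neural Computation*, *9*, 349–368.

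Berti, D., Magnanini, R., & Marini, M. (2026). *Time-invariant surfaces for sign-changing caloric functions*. arXiv:2612.19913.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

Brelot, M., & Choquet, G. (1955). Polynômes harmoniques et polyharmoniques. *Second colloque sur les équations aux dérivées partielles*, 45–66.

Cartan, É. (1940). Sur des familles d'hypersurfaces isoparamétriques des espaces sphériques à 5 et à 9 dimensions. *Revista de la Universidad Nacional de Tucumán, Serie A*, *1*, 5–22.

Cheng, S.-Y. (1976). Eigenfunctions and nodal sets. *Commentarii Mathematici Helvetici*, *51*, 43–55.

Hobson, E. W. (1931). *The theory of spherical and ellipsoidal harmonics*. Cambridge University Press.

Jin, B., & Zhou, Z. (2026). *On the unique identification of finitely many radial heat sources*. arXiv:2611.30686.

Murdoch, B. H. (1964). A theorem on harmonic functions. *Journal of the London Mathematical Society*, *39*, 581–588.

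Piasini, E., Liu, S., Chaudhari, P., Balasubramanian, V., & Gold, J. I. (2023). *How Occam's razor guides human decision-making*. bioRxiv. doi:10.1101/2023.01.10.523479.

## Appendix A: Methods

Throughout, $\nu=\mu_1-\mu_2$.

### A.1 Balance and agreement between the observers

Here we prove Proposition 1.

**Unbalanced models.** Let $x\in S$, and let $y$ be a nearest point of $M_1$. Every point $z\ne x$ of the segment $[x,y]$ lies in $\Omega_1$. Indeed, suppose that $y'\in M_2$ satisfies $|z-y'|\le|z-y|$. Then

$$d_2(x)\le|x-y'|\le|x-z|+|z-y'|\le d_1(x).$$

Equality holds throughout, which forces $y'=y$ and contradicts disjointness. The same argument applies to $M_2$, so $x$ lies in the closures of both $\Omega_1$ and $\Omega_2$. By continuity, $Z_1=Z_2$ on $S$ at every idle precision.

Now choose $x\in S$ at which the distance distributions differ. The function $\tau\mapsto(Z_1-Z_2)(x,\tau)$ is entire and bounded on $\operatorname{Re}\tau\ge0$. By uniqueness of Laplace transforms, it is not identically zero. Its positive zeros therefore have no finite accumulation point and satisfy the Blaschke condition $\sum\tau/(1+\tau^2)<\infty$. Hence $\sum1/\tau<\infty$.

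**Balanced models.** The functions $u_i(x,t)=(4\pi t)^{-n/2}Z_i(x,1/(2t))$ solve the heat equation, and $u=u_1-u_2$ vanishes on $S$. On $\overline{\Omega}_1$ we have $d_2\ge\frac12\operatorname{dist}(M_1,M_2)>0$ and

$$u\ge-(4\pi t)^{-n/2}e^{-d_2(x)^2/4t}.$$

This bound tends to zero uniformly as $t\to0$ and as $|x|\to\infty$. The maximum principle gives $u\ge0$ on $\Omega_1$. If $u$ vanished at a point of $\Omega_1$, the strong maximum principle and analyticity in $x$ would give $u(\cdot,t)\equiv0$ for some $t$, and so $\nu=0$. Thus $u>0$ on $\Omega_1$, and likewise $u<0$ on $\Omega_2$. ∎

### A.2 Derivation of the harmonic cone

Assume that the models are balanced. We write $P^\circ$ for the top-degree homogeneous part of a polynomial $P$.

#### A.2.1 Preliminaries

We need a classical division property (Brelot & Choquet, 1955; Murdoch, 1964).

**(D)** *A polynomial that vanishes on the real zero set of a nonzero harmonic polynomial $Q$ is divisible by $Q$.*

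To see this, suppose that $Q=ab$ with $a\ge0$ nonconstant. The harmonic polynomial $Q^\circ$ is orthogonal on the unit sphere to polynomials of lower degree. Thus $\int a^\circ(b^\circ)^2=0$, which is impossible. The irreducible factors of $Q$ are therefore distinct, and each changes sign. A sign-changing irreducible polynomial divides every polynomial that vanishes on its real zeros (Bochnak et al., 1998, Theorem 4.5.1). This proves (D).

Define $P_j(x)=(-1)^j\int|x-y|^{2j}\,d\nu(y)$. Every $P_j$ vanishes on $S$, and

$$Z_1-Z_2=\sum_{j\ge1}\frac{(\tau/2)^j}{j!}P_j,\qquad \Delta P_j=-2j(2j+n-2)P_{j-1}. \tag{A1}$$

Let $Q=P_m$ be the first nonzero $P_j$. It is harmonic. Letting $\tau\to0$ in Proposition 1 gives $Q\ge0$ on $\Omega_1$ and $Q\le0$ on $\Omega_2$. Both inequalities are strict, because a nonzero harmonic polynomial changes sign near each of its zeros.

#### A.2.2 Determining the degree

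Let $\ell$ be the lowest order of a nonzero moment of $\nu$. Put

$$p(\xi)=\frac1{\ell!}\int(\xi\cdot y)^\ell\,d\nu(y),\qquad \phi(\xi)=e^{-|\xi|^2/2}.$$

Define the polynomial $H$ by $H\phi=p(-\partial)\phi$, so that $H^\circ=p$. Taylor expansion gives

$$(Z_1-Z_2)(\xi/\varepsilon,\varepsilon^2)=\int\phi(\xi-\varepsilon y)\,d\nu(y)=\varepsilon^\ell H(\xi)\phi(\xi)+o(\varepsilon^\ell).$$

The left side has the sign of $Q(\xi/\varepsilon)$, so $HQ^\circ\ge0$. Integration by parts and the mean value property now give

$$0<\int HQ^\circ\phi=\int\phi\,p(\partial)Q^\circ=(2\pi)^{n/2}\,[p(\partial)Q^\circ](0).$$

Hence $\deg Q=\ell$. Since $Q^\circ$ changes sign near each of its zeros, $H$ vanishes at those zeros. By (D), $H$ is a constant multiple of $Q^\circ$. In particular, $p=H$ is harmonic.

#### A.2.3 Locating the vertex

The polynomial $P_j$ has degree at most $2j-\ell$, and its part of that degree is $\pm p(\partial)|x|^{2j}$. For harmonic $p$ and $j\ge\ell$, the formula of Hobson (1931) reads

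$$p(\partial)|x|^{2j}=2^\ell\frac{j!}{(j-\ell)!}\,|x|^{2j-2\ell}p(x).$$

Thus $P_\ell\ne0$ and $m\le\ell$. Also $\ell=\deg P_m\le2m-\ell$, so $m=\ell$.

The same formula shows that $P_{m+1}^\circ$ is a nonzero multiple of $|x|^2Q^\circ$. By (D), $P_{m+1}$ is a nonzero multiple of $(|x-a|^2+b)Q$ for some $a\in\mathbb R^n$ and $b\in\mathbb R$. Equation A1 then shows that

$$\Delta\big[(|x-a|^2+b)Q\big]=2nQ+4(x-a)\cdot\nabla Q$$

is a multiple of $Q$. By Euler's identity, $Q$ is homogeneous about $a$. From now on we take $a=0$. ∎

### A.3 Flat tie sets and kaleidoscopes

**(R)** *If the tie set of a balanced pair contains a hyperplane, reflection in that hyperplane exchanges the priors.*

Take the hyperplane to be $\{x_n=0\}$, and write $y=(y',y_n)$. For every $x'$, the variable $|y|^2-2x'\cdot y'$ has the same law under both priors. The two characteristic functions of $(|y|^2,y')$ therefore agree on a dense set, and hence everywhere. So $(y',|y_n|)$ has the same law under both priors, which means that the reflection sends $\nu$ to $-\nu$. The priors are the positive and negative parts of $\nu$, so (R) follows.

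If the prior means differ, then $\ell=1$ and $S$ is a hyperplane. This completes the proof of Proposition 2.

Suppose next that $S$ is a finite union of hyperplanes through $0$. Their reflections generate a group $G$ that preserves $S$. This group permutes their unit normals and fixes the orthogonal complement of those normals, so it is finite. By (R), its elements preserve or exchange the models according to their determinant. Every mirror of $G$ therefore lies in $S$. Since $G$ acts transitively on its chambers, the pair is kaleidoscopic, with $A=M_1\cap C$ for any chamber $C\subset\Omega_1$. If $M_1$ is connected, there are only two chambers, and so only one mirror.

Conversely, consider a kaleidoscopic pair and a point $x$ inside a chamber. Any point of $M_1\cup M_2$ separated from $x$ by a mirror is brought strictly closer by reflection. All nearest points thus lie in the chamber of $x$, and they belong to one model. So $S$ is the union of the mirrors, and balance follows by symmetry.

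For $n\le2$, the zero set of a nonconstant homogeneous harmonic polynomial is a finite union of hyperplanes. This proves Theorem 3 in those dimensions.

### A.4 Flatness of the tie set in three dimensions

It remains to show that $S$ is a finite union of planes for balanced regular models in $\mathbb R^3$.

**Sketch of the derivation.** We slice the models by a sphere centered at the vertex of $S$. Seen from a typical point of $S$, the critical points of the distance to these slices must cancel in mirror pairs. Comparing the two points of a pair expresses the curvature of $S$ through the ratio of the volumes. Applied to nearest points, this identity puts the smaller model inside convex regions. Applied to farthest points, it contradicts that convexity.

#### A.4.1 Set-up and hypotheses

Let $\Sigma=S\cap\mathbb S^2$. This is the zero set of a spherical harmonic, and $\Sigma=-\Sigma$. It has finitely many singular points, at each of which at least four arcs meet at equal angles (Cheng, 1976). The rest consists of finitely many analytic curves, which we call edges.

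Parametrize an edge by arc length as $\theta(s)$. Let $e(s)$ be its unit normal in the sphere, pointing into $\Omega_1$. Then $(\theta,\theta',e)$ is an orthonormal frame. We define the curvature $\kappa$ and the mirror image $y^*$ of a point $y$ by

$$\theta''=-\theta+\kappa e,\qquad y^*=y-2(e\cdot y)e.$$

Call an edge *curved* if $\kappa\not\equiv0$ on it. An edge that is not curved lies in a plane through $0$, and that whole plane lies in $S$ by analyticity. It therefore suffices to assume that some edge is curved and derive a contradiction.

We repeatedly use the following form of Sard's theorem.

**(S)** *Let $F(t,u)$ be smooth, with $t$ real and $u$ on a manifold. For almost every $t$, the conditions $F=0$ and $\partial_uF=0$ imply $\partial_tF=0$.*

Indeed, where $\partial_tF\ne0$ the zero set is locally a graph $t(u)$, and $\partial_uF=0$ marks its critical points.

#### A.4.2 Slicing the models

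For $\theta\in\Sigma$, the whole line $\mathbb R\theta$ lies in $S$. The argument for (R) shows that $(|y|,\theta\cdot y)$ has the same law under both priors. In particular, $|y|$ has the same range $\mathcal R$ on both models, and $0\notin\mathcal R$. For $r\in\mathcal R$, define the slices $L_i=M_i\cap\{|y|=r\}$.

If $\mathcal R$ is finite, take any $r\in\mathcal R$ and put $c(y)=1$. Each slice is then a union of components of its model.

Otherwise, by Sard's theorem, $\mathcal R$ contains an open interval $J$ of regular values of $|y|$ on both models and their boundaries. For $r\in J$, each slice is a compact manifold, possibly with boundary, of one dimension less than its model. Let $c(y)$ be the length of the gradient of $|y|$ along the model. Note that $c=1$ for a solid.

In both cases we have the following property. In the second case it holds for almost every $r\in J$, by the coarea formula applied to countable dense families of directions and test functions.

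**(B)** *For every $\theta\in\Sigma$, the function $f(y)=\theta\cdot y$ maps the two measures $d\mathrm{vol}_{L_i}/(V_i\,c)$ to the same measure on $\mathbb R$.*

When $\mathcal R$ is infinite and both models are surfaces, we restrict $r$ further. Fix $\theta$, and use countably many charts $(r,u)$ on the interiors of the surfaces. Apply (S) to the difference of $f$ between two charts, with $r$ as the parameter. For almost every $r$, any two interior critical points of $f$ on $L_1\cup L_2$ with the same value $v$ then have the same $\lambda=\partial_rf$.

At such a point, the vector $\theta-\lambda y/r$ is normal to the surface. It is nonzero because $y\notin S$. Consequently

$$c(y)^2=1-\frac{(v/r-\lambda)^2}{1-2\lambda v/r+\lambda^2},$$

so the two points have the same $c$. By Fubini's theorem, we can fix $r$ so that this holds for almost every $\theta\in\Sigma$, and so that (B) holds.

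In all cases, we now rescale space so that $r=1$.

#### A.4.3 Choosing a good direction

Let $\Gamma_i$ be empty, $L_i$, or $\partial L_i$, according as $L_i$ has dimension 0, 1, or 2. Put $\Gamma=\Gamma_1\cup\Gamma_2$. Let $T$ be the unit tangent of $\Gamma$, and let $h$ be minus the second derivative of $f$ with respect to arc length on $\Gamma$. Up to a constant factor, $h$ is the observed Fisher information along $\Gamma$.

Let $E$ be the finite set of isolated points of the slices and endpoints of $\Gamma$. A *special point* is a point of $E$ or an interior critical point of $f$ on $\Gamma$. A point $\theta$ of a curved edge is *good* if:

1. $\kappa\ne0$, $f$ takes distinct values on $E$, and no endpoint is critical.
2. Distinct special points on one level of $f$ are mirror images $y,y^*$.
3. Every critical point with $h=0$ satisfies $y=y^*$.
4. If the slices have equal dimension, critical points on one level have equal $c$.

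Almost every point of a curved edge is good. Condition 1 removes the zeros of $\kappa$ and the intersections with finitely many great circles, which form a countable set. For condition 2, apply (S) to $\theta(s)\cdot(y-\tilde y)$. Two special points on one level then have the same coordinates along $\theta$ and $\theta'$, and both have norm one. For condition 3, apply (S) to $\theta(s)\cdot T$. A degenerate critical point then has $T=\pm e$, so $e\cdot y=0$. Condition 4 was arranged in section A.4.2.

Fix a good $\theta$. Each level of $f$ contains at most two special points, and so meets $\Gamma$ in a countable set.

Neither slice has dimension 0. An isolated point would create an atom in (B). By condition 1 no other isolated point can match it, and slices of positive dimension create no atoms.

Nor can the dimensions be 1 and 2. The image of a two-dimensional slice has density proportional to the angular measure of its intersection with each level circle. This density is continuous on $(-1,1)$, because each circle meets the boundary of the slice in a null set. In contrast, let $v\in(-1,1)$ be the maximum of $f$ on a one-dimensional slice. Its image has no mass above $v$, but has mass at least a constant times $\delta$ in $(v-\delta,v)$ for small $\delta$. It therefore has no continuous density.

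So the slices are both curves or both regions.

#### A.4.4 Pairing the critical points

Write $V(y)=V_i$ for $y\in M_i$. Let $\epsilon=1$ on $M_1$ and $\epsilon=-1$ on $M_2$. Define a weight on $\Gamma$ by

$$w=\frac{\epsilon}{Vc}\quad\text{for curves},\qquad w=\frac{\epsilon\,\theta\cdot\eta}{V}\quad\text{for regions},$$

where $\eta$ is the outward unit normal to the region within the sphere.

In both cases, $f$ maps the signed measure $w\,d\mathrm{vol}_\Gamma$ to zero. For curves, this is (B). For regions, take any smooth $\psi$. The spherical Laplacian of $\psi(f)$ is again a function of $f$, so (B) and the divergence theorem give $\int_\Gamma\psi'(f)\,w=0$.

At a critical point on the boundary of a region, $|\theta\cdot\eta|=\sqrt{1-f^2}\ne0$. Thus $w$ is nonzero at every critical point in both cases.

Let $y$ be a critical point with value $v$. A small neighborhood of $y$ contributes at least a constant times $\sqrt\delta$, in absolute value, to the mass of $(v-\delta,v+\delta)$. The part of $\Gamma$ away from the critical points of this level contributes $O(\delta)$. There must therefore be a second critical point on the level. It is $y^*\ne y$, and both points are nondegenerate by condition 3.

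A nondegenerate critical point contributes $(2+o(1))\,w\sqrt{2\delta/|h|}$. This mass lies below $v$ if $h>0$, and above $v$ if $h<0$. Cancellation requires $h(y)$ and $h(y^*)$ to have the same sign, and condition 4 then gives

$$\frac{h(y)}{h(y^*)}=\frac{w(y)^2}{w(y^*)^2}=\frac{V(y^*)^2}{V(y)^2}. \tag{A2}$$

This is the exchange of volume for robustness.

It also follows that $\Gamma$ has no endpoints. The level of an endpoint contains no other endpoint, and has no room for a pair of critical points. The density of the image measure would therefore jump there. A two-dimensional slice has nonempty boundary, since it avoids $\Sigma$. Hence each $\Gamma_i$ is a nonempty union of closed curves.

#### A.4.5 Computing the curvature

As $s$ varies near a good value, the nondegenerate critical points $y$ and $y^*$ continue smoothly. At every nearby good value, the mirror image of the first is a critical point near the second, and so equals it. Good values are dense, so the two critical values agree throughout a neighborhood. Call this common value $v(s)$.

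Differentiating $\theta\cdot T=0$ shows that a critical point moves along $\Gamma$ with velocity $(\theta'\cdot T)/h$. Since $v'=\theta'\cdot y$, we obtain

$$v''=-v+\kappa\,e\cdot y+\frac{(\theta'\cdot T)^2}{h(y)}.$$

The same formula holds at $y^*$. At a critical point, $T$ is determined up to sign by being orthogonal to $\theta$ and $y$. Thus $(\theta'\cdot T)^2$ is the same at both points, whereas $e\cdot y$ changes sign. Subtracting the two formulas and using Equation A2 gives

$$\boxed{\,2\kappa\,(e\cdot y)\,h(y)=(\theta'\cdot T)^2\left(\frac{V(y^*)^2}{V(y)^2}-1\right)\,} \tag{A3}$$

The left side is nonzero. So $y$ and $y^*$ belong to different models, and $V_1\ne V_2$. By (R), $S$ contains no plane, and therefore every edge is curved.

Label the models so that $V_1<V_2$. For every good $\theta$ and every critical point $y\in\Gamma_1$, we then have

$$\kappa\,(e\cdot y)\,h(y)>0. \tag{A4}$$

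#### A.4.6 Nearest points force convexity

Let $\theta$ be good, and let $y$ maximize $f$ on $L_1$. Then $y$ is a critical point on $\Gamma_1$ with $h>0$.

By (B), every point of $\Sigma$ is equidistant from $L_1$ and $L_2$. The triangle-inequality argument of section A.1 also applies on the sphere. It shows that the shortest arc from $\theta$ to $y$ is strictly closer to $L_1$ after its initial point. This arc avoids $\Sigma$ and ends in $\Omega_1$, so $e\cdot y\ge0$. Equation A4 gives $\kappa>0$. Hence $\kappa\ge0$ on every edge, with isolated zeros.

Let $D$ be a component of $\Omega_1\cap\mathbb S^2$. We claim that

$$e\cdot y\ge0\quad\text{for every }y\in D\text{ and every edge point }\theta\in\partial D. \tag{A5}$$

First, a limit of geodesic arcs in $D$ cannot meet $\Sigma$ at an interior point of the limiting arc. At an edge point, every geodesic enters $\Omega_2$, including the tangent one, because the edge bends toward $\Omega_1$. At a singular point, the limiting arc would have to pass straight through the vertex while staying in one closed sector of angle at most $\pi/2$.

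Now fix $y\in D$. Let $t(\xi)\in(0,\infty]$ be the first time at which the geodesic from $y$ in direction $\xi$ meets $\Sigma$. This function is lower semicontinuous because $D$ is open, and upper semicontinuous by the preceding paragraph. Since $\Sigma=-\Sigma$, its values lie in $(0,\pi)\cup\{\infty\}$. It is finite in some direction, so by continuity it is always less than $\pi$.

These geodesics sweep out an open subset of $D$ whose boundary is a simple closed curve in $\Sigma$. That subset must be all of $D$. So each $\theta\in\partial D$ is joined to $y$ by a shortest arc in $\overline D$, which proves Equation A5.

#### A.4.7 Farthest points give a contradiction

Take a closed curve $K\subset\Gamma_1$, and let $D$ be the component containing it. The curve $\partial D$ contains part of an edge, and hence a good point $\theta$. Let $y$ minimize $f$ on $K$. Then $h(y)<0$ and $\kappa>0$, so Equation A4 gives $e\cdot y<0$. This contradicts Equation A5.

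No edge is therefore curved, and section A.3 completes the proof of Theorem 3. ∎

### A.5 Detailed model definitions and verification of the examples

In parts (a) and (c) of Theorem 4, both models lie on the unit sphere, so $|x-y|$ is a decreasing function of $x\cdot y$. To prove balance, it suffices to show that the laws of $x\cdot Y_1$ and $x\cdot Y_2$ coincide whenever their supports have the same maximum.

Embedding a pair in a higher dimension adds the same quantity to all squared distances from a given point. It therefore preserves balance.

#### A.5.1 One sphere against two

By Archimedes' theorem, a coordinate of a uniform point on a two-sphere is uniformly distributed. For $x=(\xi,t)$, the variable $x\cdot Y_1$ is thus uniform on $[-|\xi|,|\xi|]$. The law of $x\cdot Y_2$ is an equal mixture of uniform laws on the two intervals

$$\pm\tfrac{\sqrt3}{2}|t|+\big[-\tfrac12|\xi|,\tfrac12|\xi|\big].$$

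The maxima agree exactly when $|\xi|=\sqrt3|t|$. The two intervals are then $[-|\xi|,0]$ and $[0,|\xi|]$, so the laws coincide. This proves (a).

For the remark on sensory noise, note that $\Omega_1=\{|\xi|>\sqrt3|t|\}$. An isotropic Gaussian centered at $0$ falls in this set with probability

$$\frac2\pi\int_{\pi/3}^{2\pi/3}\sin^2\varphi\,d\varphi=\frac13+\frac{\sqrt3}{2\pi}\approx0.61.$$

#### A.5.2 Noncongruent annuli

Let $a,b:[1,2]\to\mathbb C$ be smooth functions of modulus less than one, with disjoint supports inside $(1,2)$. Choose them so that neither takes all its values in one real line through $0$. In $\mathbb C^2$, define

$$M_1=\{(z,\;a(|z|)z+b(|z|)\bar z):1\le|z|\le2\},$$

$$M_2=\{(\overline{a(|z|)}z+b(|z|)\bar z,\;z):1\le|z|\le2\}.$$

These annuli lie on opposite sides of the cone $|z_1|=|z_2|$. For each $\rho=|z|$, they contain two circles of equal radius centered at $0$.

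Over intervals where $b=0$, the isometry $(z_1,z_2)\mapsto(\bar z_2,\bar z_1)$ matches the annuli. Over intervals where $a=0$, the isometry $(z_1,z_2)\mapsto(z_2,z_1)$ does so. Hence $\rho$ has the same law under both priors. Given $\rho$, each prior is uniform on its circle, by invariance of these pieces under one of the actions $(z_1,z_2)\mapsto(e^{it}z_1,e^{\pm it}z_2)$.

For $x=(z_1,z_2)$, the conditional law of $x\cdot Y_i$ is therefore that of $A_i\cos\varphi$, with $\varphi$ uniform. The amplitudes are

$$(A_1,A_2)=\rho\,\big(|z_1+\bar az_2|,\;|az_1+z_2|\big)\quad\text{if }b=0,$$

$$(A_1,A_2)=\rho\,\big(|z_1+b\bar z_2|,\;|b\bar z_1+z_2|\big)\quad\text{if }a=0.$$

In either case,

$$A_1^2-A_2^2=\rho^2(1-|a|^2-|b|^2)(|z_1|^2-|z_2|^2).$$

So the tie set is the cone $|z_1|=|z_2|$, and the models are balanced.

Suppose that they were congruent. After exchanging coordinates in $M_2$, an isometry would map the graph of $az+b\bar z$ to the graph of $\bar az+b\bar z$. It would fix their common center of mass $0$. It would also preserve their points of least norm, which form the unit circle of the first coordinate plane. It would thus have the form $(U,W)\in O(2)\times O(2)$, with

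$$W(az+b\bar z)=\bar a\,Uz+b\,\overline{Uz}.$$

If exactly one of $U,W$ is a reflection, this equates nonzero complex-linear and antilinear maps wherever $a\ne0$. If both are rotations, $\bar a$ is a constant multiple of $a$. If both are reflections, $\bar b$ is a constant multiple of $b$. Each case is impossible, which proves (b).

#### A.5.3 Rank-one matrices against orthogonal frames

The manifolds in (c) are the two focal sets of an isoparametric family studied by Cartan (1940). We verify balance directly.

The group $O(3)\times O(2)$ acts isometrically and transitively on each model. We may therefore take $x$ to be diagonal, with singular values $s_1\ge s_2\ge0$. For $a\ge b\ge0$, let $\Lambda(a,b)$ be the law of

$$U\sqrt{a^2\cos^2\varphi+b^2\sin^2\varphi},$$

where $U$ is uniform on $[-1,1]$ and $\varphi$ is an independent uniform angle. Its support has maximum $a$, and its odd moments vanish. With $c_j=4^{-j}\binom{2j}{j}$, the beta integral gives its moment of order $2k$ as

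$$\frac1{2k+1}\sum_{j=0}^kc_jc_{k-j}\,a^{2j}b^{2k-2j}. \tag{A6}$$

In the first model, $Y_1=uv^\top$ with $u\in\mathbb S^2$ and $v\in\mathbb S^1$ independent and uniform. Archimedes' theorem shows that $x\cdot Y_1$ has law $\Lambda(s_1,s_2)$.

In the second model, $\sqrt2\,Y_2$ consists of the first two columns of a uniform rotation. Representing that rotation by a uniform unit quaternion $q$ gives

$$x\cdot Y_2=a(q_0^2-q_3^2)+b(q_1^2-q_2^2),\qquad a=\frac{s_1+s_2}{\sqrt2},\quad b=\frac{s_1-s_2}{\sqrt2}.$$

This has the law of $at\cos\varphi_1+b(1-t)\cos\varphi_2$, with $t$ uniform on $[0,1]$ and independent uniform angles. Its odd moments vanish. Since $\mathbb E\cos^{2j}\varphi=c_j$ and

$$\binom{2k}{2j}\,\mathbb E\big[t^{2j}(1-t)^{2k-2j}\big]=\frac1{2k+1},$$

its even moments are given by Equation A6. Its law is therefore $\Lambda(a,b)$.

On the tie set, $a=s_1$. Because $a^2+b^2=s_1^2+s_2^2$, we also have $b=s_2$, so the two laws coincide.

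Finally, the first model is doubly covered by $\mathbb S^2\times\mathbb S^1$ and has infinite fundamental group. The second is homeomorphic to $SO(3)$, whose fundamental group has order two. This proves (c) and completes Theorem 4. ∎

#### A.5.4 An isolated idle precision

Let $M_1$ be the unit disc in the plane, and let $M_2$ be the concentric circle of radius 3. The tie set is $|x|=2$, and the pair is not balanced. In terms of the modified Bessel function $I_0$,

$$Z_i=e^{-\tau|x|^2/2}\,\mathbb E\big[e^{-\tau|Y_i|^2/2}I_0(\tau|x||Y_i|)\big].$$

Since $tI_0'(t)/I_0(t)$ is increasing, $Z_1/Z_2$ decreases with $|x|$. The razor is therefore idle whenever $Z_1=Z_2$ on the tie set.

On that set, $Z_1>Z_2$ for small $\tau$, because the disc has the smaller mean squared distance. For large $\tau$, Laplace's method gives $Z_1\asymp\tau^{-3/2}e^{-\tau/2}$ and $Z_2\asymp\tau^{-1/2}e^{-\tau/2}$, so $Z_1<Z_2$. Some intermediate precision is therefore idle, and the exceptional set in Proposition 1 cannot be removed.
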